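# Data Requirement for Species Tree Estimation at Low Mutation Rates: Two Critical Locus Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many loci are needed to recover a species tree from sequences under the multispecies coalescent, with the mutation rate and the divergence of the species treated as parameters rather than constants. No molecular clock is assumed. Our upper and lower bounds match up to a factor that depends only on the ratio of the largest to the smallest mutation rate. There are two critical locus lengths. Below the first, the number of loci needed is inversely proportional to their length. Between the two, longer loci give no method more than a constant-factor gain. The known square-root trade-off holds only above the second. We show that the distance method METAL is optimal up to the second critical length. We also find the exact order when mutation rates vary across loci and the sequences are not saturated.

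## 1 Introduction

We study the amount of sequence data needed to recover the species tree of $n$ species when gene trees differ from it because of incomplete lineage sorting. The data consist of $m$ independent loci of $k$ sites each, and the gene trees follow the multispecies coalescent [5]. Let $f$ be the shortest branch length in coalescent units and $\mu$ the smallest mutation rate per site and per coalescent unit. Let $t$ bound the distance between two species in expected substitutions per site.

Dasarathy, Nowak and Roch [1] introduced METAL, a distance method based on the concatenated sequences. For mutation rates at most one, their main theorem says that METAL succeeds with probability $1-\epsilon$, for every $k\ge1$ and without a molecular clock, once $m$ is of order
$$\frac{e^{8t/3}}{\mu^2f^2}\,\log\frac n\epsilon. \tag{1}$$
Very long loci bring the dependence on $f$ down to $f^{-1}$ [4]. Mossel and Roch [2] found the intermediate trade-off $m=\Theta(f^{-2}k^{-1/2})$ under a clock. Dasarathy, Mossel, Nowak and Roch [3] removed the clock, up to logarithmic factors, for $k$ at least a power of $1/f$.

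These trade-offs treat $\mu$ and $t$ as constants. But $\mu$ is a population-scaled mutation rate, and values near $10^{-3}$ are common. The factor $\mu^{-2}$ in (1) is then a million, far more than $\sqrt k$ for any realistic locus. The existing results do not say whether this factor is necessary, or at what length the square-root law begins.

We answer both questions. Define
$$k_1=\frac1\mu+\frac{(e^{4t/3}-1)^2}{\mu^2},\qquad k_2=\frac{e^{8t/3}-1}{\mu^2},\qquad 
\Phi(k)=\begin{cases}k_1/k,&k\le k_1,\\ 1,&k_1\le k\le k_2,\\ \sqrt{k_2/k},&k\ge k_2.\end{cases}$$
When the mutation rates are within a constant factor of each other, and under the side conditions of Theorem 3, the number of loci that is necessary and sufficient is
$$m\asymp\Big(\frac1f+\frac{\Phi(k)}{f^2}\Big)\log\frac n\epsilon. \tag{2}$$
For all $k\le k_2$ this is attained by METAL itself. For example, if $\mu=10^{-3}$ and $t=0.05$, then $k_1\approx6\times10^3$ and $k_2\approx1.4\times10^5$. With $k=1000$, the factor $e^{8t/3}/\mu^2\approx10^6$ in (1) is replaced, up to constants, by $\Phi(k)\approx6$.

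We then let the rates change from locus to locus, a problem raised in [1]. For $t\le1$ the requirement becomes $f^{-2}\max\{1,k_1/k\}\log(n/\epsilon)$. Rate variation therefore costs only a constant factor for $k\le k_2$, and it removes the square-root regime.

Several ingredients come from earlier work. The length $k_1$ is the scale needed to resolve one gene quartet with a short central edge and long terminal edges; see Steel and Székely [6] and Fischer and Steel [7]. Our lower bounds start from the sparse mixture representation of [2]. Zhu and Yang [8] compare the efficiency of several methods for three species under a clock. Aliatimis et al. [9] split the covariance of the METAL distances into coalescent and substitution parts. Our method for varying rates uses Lake's invariants [10]. Zhang, Nielsen and Mirarab [11] showed that site-pattern scores of this kind are consistent under the coalescent with varying rates. Hill and Roch [12] showed that random rates can force order $f^{-2}$ loci even without gene-level estimation error, and Theorem 5 is a version of that phenomenon.

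## 2 Preliminaries and Notation

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We assume $n\ge4$ and $0<\epsilon\le1/10$, and write $\Lambda=\log(n/\epsilon)$.

### 2.1 The Species Tree

The species tree $S$ is a rooted binary tree with $n$ labelled leaves. A branch $e$ has length $\tau_e$ in coalescent units and mutation rate $\mu_e$. There is also a branch of infinite length above the root. For vertices $X,Y$, let $\mu_{XY}$ be the sum of $\mu_e\tau_e$ along the path joining them.

Fix $0<f\le1$ and $0<\mu\le\mu_U\le\min\{1,t\}$. We consider all trees such that
$$\tau_e\ge f\ \text{ and }\ \mu\le\mu_e\le\mu_U\ \text{ for all branches } e,\qquad \mu_{XY}\le t\ \text{ for all leaves } X,Y. \tag{3}$$
Put $\rho=\mu_U/\mu$. If $S$ has diameter $\Delta$ in coalescent units, as in [1], one can take $t=\mu_U\max\{1,\Delta\}$. Since $t\ge\mu$, we have $k_1\le k_2$.

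### 2.2 The Multispecies Coalescent and the Gene Trees

At each locus one lineage starts from each leaf and moves towards the root. Any two lineages in the same branch merge at rate one. A lineage that spends time $s$ in branch $e$ gains length $\mu_es$. The distance between leaves $X$ and $Y$ in the resulting gene tree $G$ is
$$\delta_{XY}=\mu_{XY}+2Z_{XY},\qquad \mu\,\mathcal E_{XY}\le Z_{XY}\le\mu_U\,\mathcal E_{XY}, \tag{4}$$
where $\mathcal E_{XY}\sim\mathrm{Exp}(1)$ is the time the two lineages take to merge after they meet.

Put $K_{XY}=\mathbb E\,e^{-4\delta_{XY}/3}$. We use the following result, which holds for all rates $\mu_e\ge\mu$, with no upper bound on them.

**Four-point inequality** ([1, Theorem 3]). *If the leaves $1,2,3,4$ have the unrooted split $12|34$ in $S$, then*
$$\frac{K_{12}K_{34}}{K_{13}K_{24}}=\frac{K_{12}K_{34}}{K_{14}K_{23}}\ \ge\ 1+\tfrac83\mu(1-e^{-f})\ \ge\ 1+\mu f. \tag{5}$$

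When $G$ is restricted to four leaves and unrooted, we write $x$ for the length of its central edge and $p$ for the total length of its four terminal edges.

### 2.3 Observation Model and the Inference Problem

Given its gene tree, each locus has $k$ independent Jukes–Cantor sites. We identify the nucleotides with the group $\mathbb Z_2^2$. The root state is uniform. Substitutions occur at rate one per unit length, and each adds a uniform nonzero element.

Assign a character of the group to each leaf, and evaluate it on the total increment from the root to that leaf. By independence of the edges, the expected product of these values is
$$\exp\big(-\tfrac43\times\text{total length of the edges below which the product of the characters is nontrivial}\big). \tag{6}$$

Let $m^*$ be the least $m$ for which some method returns the unrooted topology of $S$ with probability at least $1-\epsilon$, for every $S$ satisfying (3). The method may know the parameters in (3). The topology can be assembled in polynomial time from the splits of its quartets [14], so for upper bounds it suffices to find these splits.

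We use the Hoeffding and Bernstein inequalities [15], and the divergences
$$\chi^2(P\|Q)=\sum\frac{(P-Q)^2}{Q},\qquad H^2(P,Q)=\sum\big(\sqrt P-\sqrt Q\big)^2.$$
Both are jointly convex and cannot increase when the data are processed. Under products, $1+\chi^2$ is multiplicative and $H^2$ is subadditive. Also $\mathrm{KL}\le\chi^2$, $H^2\le\chi^2$, $H^2\le\|P-Q\|_1$, and $H^2\le\sum(P-Q)^2/(P+Q)\le2H^2$. See [16].

## 3 Main Results

We first treat the model of [1], in which all loci share their mutation rates. We then drop this assumption.

### 3.1 The Mutation Rates Are the Same at All Loci

Let $\widehat p_{XY}$ be the fraction of all $mk$ sites at which $X$ and $Y$ differ, and put $\widehat K_{XY}=1-\frac43\widehat p_{XY}$. The METAL distance is $-\frac34\log\widehat K_{XY}$. We use it with the *four-point rule*, which chooses for each quartet the split with the smallest sum of within-pair distances.

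**Theorem 1.** *For every $k\ge1$, METAL with the four-point rule recovers the unrooted topology of $S$ with probability at least $1-\epsilon$ if*
$$m\ \ge\ \frac{C}{\mu^2f^2}\left(\mu_U^2+\frac{\mu_U+(e^{4t/3}-1)^2}{k}\right)\log\frac n\epsilon.$$

The bracket is at most $3e^{8t/3}$, so up to a constant this bound is never worse than (1). The proof, in Appendix A, controls the four-point contrast as a whole. A single substitution on a terminal edge changes two of its distances, and the two changes almost cancel.

For $k\ge k_2$ we use higher moments. Let
$$\ell=\Big\lfloor\mu^{-1}\min\big\{\sqrt{k/k_2},\,1/f\big\}\Big\rfloor.$$
In each locus take $\ell$ disjoint blocks of $\lfloor k/\ell\rfloor$ sites. Compute $\widehat K_{XY}$ from each block, and let $\Pi_{XY}$ be the product of these $\ell$ numbers. Divide the loci into $\lceil C\Lambda\rceil$ batches of equal size, and let $\widehat M_{XY}$ be the median of the batch averages of $\Pi_{XY}$.

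**Theorem 2.** *If $k\ge k_2$, the four-point rule applied to $-\log\widehat M_{XY}$ recovers the unrooted topology of $S$ with probability at least $1-\epsilon$ if*
$$m\ \ge\ C\rho^2\left(\frac1f+\frac1{f^2}\sqrt{\frac{k_2}k}\right)\log\frac n\epsilon.$$

This is proved in Appendix B. The next theorem, proved in Appendix C, applies to all methods.

**Theorem 3.** *Suppose that $40\mu\le t\le1/(40\mu)$ and $f\le1/\log_2n$. Then for every $k\ge1$,*
$$m^*\ \ge\ c\left(\frac1f+\frac{\Phi(k)}{f^2}\right)\log\frac n\epsilon.$$
*This remains true if all mutation rates are known to equal $\mu$.*

For $k\le k_2$, the bound of Theorem 1 is at most $C\rho^2\Phi(k)\Lambda/f^2$. The three theorems therefore give (2).

**Corollary.** *Under the assumptions of Theorem 3, for every $k\ge1$,*
$$c\ \le\ \frac{m^*}{\big(f^{-1}+\Phi(k)f^{-2}\big)\log(n/\epsilon)}\ \le\ C\rho^2.$$

**Remark.** For $t\le1$ we have $k_1\asymp1/\mu+t^2/\mu^2$ and $k_2\asymp t/\mu^2$. About $k_1$ sites are needed to detect a gene-tree edge that lasts one coalescent unit. About $k_2$ sites are needed to date a coalescence to within one coalescent unit. Between these lengths a locus reveals the shape of its gene tree but not its position in time.

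### 3.2 The Mutation Rates Vary Across Loci

Now let each locus have its own unknown rates $(\mu_e)$, subject only to (3). They may be fixed, or random and independent of the coalescent. Let $m^*_{\rm var}$ be the number of loci required in this model.

Let $\alpha,\beta,\gamma=\alpha\beta$ be the three nontrivial characters of $\mathbb Z_2^2$. A subscript denotes evaluation at the state of a leaf. Following Lake [10], give the split $12|34$ the following score at a site:
$$\lambda_{12|34}=\mathbb 1\{\gamma_1=\gamma_2\ne\gamma_3=\gamma_4\}\;\alpha_1\alpha_2\alpha_3\alpha_4.$$
To compare two splits of a quartet, each locus votes for the one with the larger total score over its $k$ sites, and abstains in a tie. We choose the split that wins the vote against both of its rivals.

**Theorem 4.** *Suppose that $t\le1$. For every $k\ge1$, the voting method recovers the unrooted topology of $S$ with probability at least $1-\epsilon$ if*
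$$m\ \ge\ \frac C{f^2}\left(1+\frac{\mu_U+t^2}{\mu^2k}\right)\log\frac n\epsilon.$$

Votes based on gene trees estimated from short loci can be biased by long-branch attraction [13]. Appendix D shows that these votes avoid the problem: exchanging two lineages reflects the whole distribution of the score difference, not just its mean.

**Theorem 5.** *Suppose that $40\mu\le t\le1$, $f\le1/\log_2n$ and $\rho\ge3$. Then for every $k\ge1$,*
$$c\ \le\ \frac{m^*_{\rm var}}{f^{-2}\max\{1,k_1/k\}\log(n/\epsilon)}\ \le\ C\rho.$$

We prove Theorem 5 in Appendix E.

## 4 Discussion

The bounds describe the worst-case value of longer loci. For $k\le k_1$, only the total number of sites $mk$ matters. For $k_1\le k\le k_2$, only the number of loci matters. This second range can be wide: $k_2/k_1$ is of order $\mu^{-1/2}$ when $t\asymp\sqrt\mu$. Any further gain comes from dating coalescences, and Theorem 5 shows that rate variation within a factor of three can destroy it.

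Theorem 3 also shows that, in its range, the factor $e^{8t/3}$ in (1) is necessary for short loci. Its proof uses long terminal branches, so it does not rule out better bounds for trees whose branches are all short.

We leave two questions open. (A) Can the factors $\rho^2$ and $\rho$ between the upper and lower bounds be removed? (B) What is the requirement under rate variation when $t$ is large? The signal in Lake's score decays along four terminal edges rather than two, so a different method may be needed.

## Appendix A. Proof of Theorem 1

Here "with high probability" means with probability at least $1-\epsilon/(100n^4)$. Put $\nu=\mu_U+(e^{4t/3}-1)^2$. Fix a quartet with split $12|34$ in $S$. For any array $a$ write $\partial a=a_{12}+a_{34}-a_{13}-a_{24}$, and let
$$\Gamma=\partial\log K,\qquad \eta_{XY}=\widehat K_{XY}/K_{XY}-1.$$
By (5), $\Gamma\ge\mu f/2$. We will show that, on a bounded number of high-probability events,
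$$\eta_{12}^2+\eta_{34}^2+\eta_{13}^2+\eta_{24}^2\le\mu f/8,\qquad|\partial\eta|\le\Gamma/2. \tag{7}$$
Since $|\log(1+\eta)-\eta|\le\eta^2$ for $|\eta|\le1/2$, this gives $\partial\log\widehat K\ge\Gamma/4>0$. A union bound over ordered quadruples then proves the theorem.

*The gene trees.* By (4), $K_{XY}=e^{-4\mu_{XY}/3}\psi_{XY}$, where
$$\psi_{XY}=\mathbb Ee^{-8Z_{XY}/3}\in\big[(1+\tfrac83\mu_U)^{-1},\,1\big]. \tag{8}$$
Given the gene trees, the mean of $\eta_{XY}$ is the average over loci of $e^{-8Z_{XY}/3}/\psi_{XY}-1$. Both $Z_{XY}$ and $1-e^{-8Z_{XY}/3}$ lie between $0$ and $3\mu_U\mathcal E_{XY}$, and the hypothesis gives $m\ge\Lambda$. By Bernstein's inequality, for each pair, with high probability this conditional mean is at most $C\mu_U\sqrt{\Lambda/m}$ in absolute value and the average of $Z_{XY}$ is at most $C\mu_U$. Fix gene trees with these properties. The $mk$ sites are now independent.

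*The variance at one site.* Let $I_{XY}$ indicate that $X$ and $Y$ differ at a site, and put $U=\partial(I/K)$. Up to an additive constant, $\partial\eta$ is $-\frac43$ times the average of $U$ over all sites. By (8), $|U|\le Ce^{4t/3}$. We claim that the average of $\mathbb E[U^2\mid G]$ over the loci is at most $C(\nu+\Gamma)$. For $t\ge1$ this is immediate, because $\nu\ge e^{8t/3}/2$.

Let $t\le1$. Then $1\le1/K_{XY}\le1+Ct$, so $|U-\partial I|\le Ct$. Moreover $\partial I=0$ whenever three of the four states agree. So $\partial I\ne0$ requires a substitution on the central edge or two substitutions on terminal edges, and
$$\mathbb E[U^2\mid G]\le C\big(t^2+\min\{1,x+p^2\}\big).$$
Let $\Sigma$ be the sum of the six variables $Z_{XY}$, and let $x_S=\frac12(\mu_{13}+\mu_{24}-\mu_{12}-\mu_{34})$. The three pair sums of $\delta$ are $p$, $p+2x$ and $p+2x$ in some order. Hence (4) gives $p\le2t+2\Sigma$ and $x\le x_S+\Sigma$. Using $\min\{1,\Sigma^2\}\le\Sigma$, we get
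$$\mathbb E[U^2\mid G]\le C(t^2+x_S+\Sigma).$$
By (8), $\Gamma\ge\frac83x_S-\frac{16}3\mu_U$, so $x_S\le\Gamma+2\mu_U$. The average of $\Sigma$ is at most $C\mu_U$, and the claim follows.

*Conclusion.* By the inequalities of Hoeffding and Bernstein respectively, with high probability
$$\eta_{XY}^2\le C\,\frac{\mu_U^2\Lambda}m+C\,\frac{e^{8t/3}\Lambda}{mk},$$
$$|\partial\eta|\le C\sqrt{\frac{\mu_U^2\Lambda}m}+C\sqrt{\frac{(\nu+\Gamma)\Lambda}{mk}}+C\,\frac{e^{4t/3}\Lambda}{mk}.$$
Let $C_0$ be the constant in the theorem. The hypothesis makes both $\mu_U^2\Lambda/m$ and $\nu\Lambda/(mk)$ at most $\mu^2f^2/C_0$. Since $\nu\ge c\mu e^{8t/3}$, it also gives $e^{8t/3}\Lambda/(mk)\le C\mu f/C_0$. As $\mu f\le2\Gamma$, we obtain (7) when $C_0$ is large. ∎

## Appendix B. Proof of Theorem 2

Put $\omega=e^{8t/3}-1$, so that $\omega\ge8\mu/3$ and $k\ge\omega/\mu^2$. The definition of $\ell$ gives
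$$\ell\mu\ge\tfrac12\min\{\sqrt{k/k_2},1/f\}\ge\tfrac12,\qquad \ell\mu f\le1,\qquad \frac{\ell^2\omega}{k}\le1,\qquad \frac\ell k\le\frac1{\sqrt{k\omega}}\le\frac\mu\omega\le\frac38.$$
The blocks are independent given $G$, so $\mathbb E\Pi_{XY}=\mathbb Ee^{-4\ell\delta_{XY}/3}$. This is $K_{XY}$ for the species tree with all rates multiplied by $\ell$. By (5), the four-point gap of $-\log\mathbb E\Pi$ is at least $\log(1+\ell\mu f)\ge\ell\mu f/2$. It therefore suffices to estimate every $\mathbb E\Pi_{XY}$ with relative error $\ell\mu f/20$.

Fix $X,Y$, and write $b=e^{-4\mu_{XY}/3}$ and $y=e^{-8Z_{XY}/3}$. Given $G$, the variable $1-\frac43I_{XY}$ has mean $by$ and variance at most $1-b^2y^2\le b^2(\omega+1-y^2)$. Each block has at least $k/(2\ell)$ sites. The conditional second moment of a block average is thus at most
$$b^2\Big[y^2+\frac{2\ell}k(\omega+1-y^2)\Big]\le b^2\exp\Big(-\frac{1-y^2}4+\frac{2\ell\omega}k\Big).$$
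By (4), $1-y^2\ge\frac12\min\{1,\mu\mathcal E_{XY}\}$. Multiplying over the blocks and taking expectations,
$$\mathbb E\Pi_{XY}^2\le e^2b^{2\ell}\Big(e^{-\ell/8}+\frac1{1+\ell\mu/8}\Big)\le\frac{Cb^{2\ell}}{\ell\mu}.$$
On the other hand,
$$\mathbb E\Pi_{XY}\ge \frac{b^\ell}{1+\frac83\ell\mu_U}\ge \frac{b^\ell}{5\rho\ell\mu}.$$
Hence $\mathbb E\Pi_{XY}^2\le C\rho^2\ell\mu\,(\mathbb E\Pi_{XY})^2$.

By Chebyshev's inequality, a batch of $C\rho^2/(\ell\mu f^2)$ loci achieves the required accuracy with probability at least $3/4$. The hypothesis provides batches of this size. By Hoeffding's inequality, the median of $\lceil C\Lambda\rceil$ batch averages fails with probability at most $\epsilon/n^2$. A union bound over the pairs completes the proof. ∎

## Appendix C. Proof of Theorem 3

*The trees.* The assumptions imply $\mu\le1/40$ and $f\le1/2$. Give every branch the rate $\mu$, and put
$$N=\lfloor n/3\rfloor,\qquad h=\frac{\min\{t,1\}}{10\mu}\ge4.$$
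Start with a binary tree of least height on $n-2N$ tips. Give its internal branches length $f$ and its terminal branches length $h$. Every tip is within $h+1$ of the root.

Below $N$ of the tips attach a three-leaf tree, called a *gadget*. Its leaves are at coalescent distance $t/(2\mu)-h-1$ from the tip, and its internal branch has length $f$. The branch of length $h$ above it is its *stem*. Calling its leaves $1,2,3$, a gadget has type $+$ if its topology is $((1,2),3)$ and type $-$ if it is $(1,(2,3))$.

All $2^N$ resulting trees satisfy (3), and their unrooted topologies are distinct. In a gadget we measure time upwards, with the stem occupying $[0,h]$ and the short branch occupying $[-f,0]$. The terminal gene-tree edges at the leaves of a gadget have length at least
$$t/2-\mu(h+2)\ \ge\ \max\{0.3\,t,\ t/2-0.2\}. \tag{9}$$

*The term $1/f$.* Let $R_\pm$ be the law, under each type, of the gene forest of one gadget below time $h$, with its edge lengths.

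**Claim 1.** *If $\int\sqrt{dR_+dR_-}\ge e^{-\theta}$, then any method that succeeds with probability $1-\epsilon$ on all $2^N$ trees needs $m\ge c\Lambda/\theta$.*

With probability $e^{-f}$ there is no coalescence in the short branch, and on this event the forest has the same law under both types. Claim 1 with $\theta=f$ gives $m^*\ge c\Lambda/f$.

Now put $s_0=\frac12\min\{1,\sqrt{k_2/k}\}$. If $f>2s_0$, then $k>k_2$ and $\Phi(k)=2s_0<f$, and we are done. So assume $f\le2s_0$.

*Reduction to one gadget.* Let $S_0$ have all gadgets of type $+$, and let $S_i$ differ from it only in gadget $i$. Consider a successful method. For some $i$, it outputs $S_i$ with probability at most $\epsilon/N$ under $S_0$, and with probability at least $1-\epsilon$ under $S_i$. Let $P_+$ and $P_-$ be the laws of the full data at one locus under $S_0$ and $S_i$. Data processing for the Kullback–Leibler divergence gives
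$$m\,\chi^2(P_-\|P_+)\ge(1-\epsilon)\log(N/\epsilon)-\log2\ge c\Lambda. \tag{10}$$
Conditioning on whether a coalescence occurs in the short branch of gadget $i$, write
$$P_\pm=e^{-f}P_0+(1-e^{-f})Q_\pm.$$
Then
$$\chi^2(P_-\|P_+)\le2f^2\sum\frac{(Q_+-Q_-)^2}{P_0}. \tag{11}$$

*Moving the coalescences into the stem.* Under $Q_\pm$ the sister lineages merge at a time $-w\in[-f,0]$. The two remaining lineages merge at an independent time $u\sim\mathrm{Exp}(1)$. Draw $s$ uniformly from $[0,s_0]$ and modify the gene tree as follows:

- move the first merger from $-w$ to $s$;
- if $u\le h/2$, also move the second merger from $u$ to $u+s+w$.

Since $s+w\le1\le h/4$, nothing changes after time $3h/4$. Let $\widetilde Q_\pm$ be the law of the data on the modified tree.

Given $s$, the second merger of the modified tree has density at most $3e^{-(u'-s)}$ at $u'\in(s,h)$. It occurs after $h$ with probability $e^{-h}\le e^{-(h-s)}$.

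Under $P_0$, a specified pair merges first at time $s$ with density $e^{-3s}$. The second merger then has density $e^{-(u'-s)}$, and occurs after $h$ with probability $e^{-(h-s)}$. The rest of the gene tree has the same conditional law in both cases. The first pair to merge is different for the two signs, so
$$P_0\ge cs_0\,(\widetilde Q_++\widetilde Q_-). \tag{12}$$

**Claim 2.** $\chi^2(Q_\pm\|\widetilde Q_\pm)\le C\min\{1,k/k_2\}$.

**Claim 3.** $H^2(Q_+,Q_-)\le C\min\{1,k/k_1\}$.

By the triangle inequality for $H$ and because $k_1\le k_2$, the claims give $H^2(\widetilde Q_+,\widetilde Q_-)\le C\min\{1,k/k_1\}$. Write
$$Q_+-Q_-=(Q_+-\widetilde Q_+)+(\widetilde Q_+-\widetilde Q_-)+(\widetilde Q_--Q_-).$$
Then (12) yields
$$\sum\frac{(Q_+-Q_-)^2}{P_0}\le\frac C{s_0}\Big[\chi^2(Q_+\|\widetilde Q_+)+H^2(\widetilde Q_+,\widetilde Q_-)+\chi^2(Q_-\|\widetilde Q_-)\Big]\le\frac{C\min\{1,k/k_1\}}{s_0}.$$
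The right side is at most $C/\Phi(k)$. With (10) and (11), this gives $m^*\ge c\,\Phi(k)\Lambda/f^2$. ∎

### C.1 Proof of Claim 1

Choose the types independently and uniformly, and reveal the forests of all gadgets at all loci. The sequence data can be simulated from these forests without knowing the types. The forests of different gadgets are independent, so we have $N$ independent binary testing problems.

By Le Cam's inequality, each has Bayes error at least $\frac14e^{-2m\theta}$. Hence $1-\epsilon\le(1-\frac14e^{-2m\theta})^N$. It follows that $2m\theta\ge\log(N/(5\epsilon))\ge c\Lambda$. ∎

### C.2 Proof of Claim 2

We show that the single-site $\chi^2$ divergence between a gene tree and its modification is at most $C(s+w)^2/k_2$. Since $s+w\le3s_0$, convexity then gives
$$\chi^2(Q_\pm\|\widetilde Q_\pm)\le\exp(Cks_0^2/k_2)-1\le C\min\{1,k/k_2\}.$$

*Case $t\le1$.* If $u\le h/2$, the edge between the two mergers keeps its length. Only the three terminal edges and the edge above the second merger change. If $u>h/2$, only two terminal edges and the edge above the first merger change.

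Each of these edges changes by at most $\mu(s+w)$, and has length at least $\mu h/4=t/40$ before and after. Its increment therefore takes each value with probability at least $ct$, and these probabilities change by at most $\mu(s+w)$. The increments on different edges are independent, and together with the root state they determine the site. So the divergence is at most $C\mu^2(s+w)^2/t\le C(s+w)^2/k_2$.

*Case $t\ge1$.* We prove a slightly more general bound. Suppose two gene trees differ only in how $\{1,2,3\}$ is partitioned into lineages, on a set of times in $[-f,h)$ of total length $D$. Then their single-site laws satisfy
$$\chi^2\le CD^2/k_2. \tag{13}$$
To see this, it suffices to compare the laws of the three increments from time $h$ to the leaves $1,2,3$. By (9), each of the $64$ values has probability at least $c$.

Compute their Fourier coefficients by (6). A coefficient with at most one nontrivial character is the same for both trees. A coefficient with two or more includes two terminal edges, so by (9) it is at most $Ce^{-4t/3}$. Its exponent differs between the trees by at most $4\mu D$. By Fourier inversion, each probability changes by at most $C\mu De^{-4t/3}$. Since $\mu^2e^{-8t/3}\le1/k_2$, this proves (13).

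For our modification $D\le2(s+w)$, as required. ∎

### C.3 Proof of Claim 3

Couple $Q_+$ and $Q_-$ so that they share $w$ and the gene tree on all leaves other than $2$. Leaf $2$ is attached at time $-w$, to the lineage of $1$ under $Q_+$ and to that of $3$ under $Q_-$. Those two lineages merge at time $u$.

Put $d=\mu(u+w)$, and let $H_1^2$ be the single-site squared Hellinger distance between the two coupled trees. By convexity and subadditivity, it suffices to prove
$$\mathbb EH_1^2\le C\min\Big\{\mu,\ \frac{\mu^2}{(e^{4t/3}-1)^2}\Big\},$$
because the right side is at most $C/k_1$.

Use the same substitutions in both trees. The sites agree unless a substitution falls on one of the two segments of length $d$ between times $-w$ and $u$. Thus $H_1^2\le4d$, which gives the first bound. It also gives
$$\mathbb E[H_1^2;\,u\ge h]\le4\mu(h+2)e^{-h}\le Ce^{-h}.$$
For $t\le1$ this is at most $C/h^2\le C\mu^2/t^2$. For $t\ge1$ we have $h=1/(10\mu)\ge4t$, so it is at most $Ce^{-8t/3}e^{-h/3}\le C\mu^2e^{-8t/3}$.

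It remains to treat $u<h$. If $t\ge1$, (13) gives $H_1^2\le C(u+w)^2/k_2$, which suffices.

If $t\le1$, compare the laws of the three increments from the merger at time $u$ to the leaves.

- A pattern with at most two nonzero increments has probability at least $ct^2$ by (9). Its two probabilities differ by at most $2d$.
- A pattern with three nonzero increments has probability at least $ct^3$. For it to occur in exactly one of the trees, both the lineage of $1$ and that of $3$ must carry a substitution, with at least one of these on a segment of length $d$. So its two probabilities differ by at most $2dt$.

Hence $H_1^2\le C(d^2/t^2+d^2/t)\le Cd^2/t^2$. Since $\mathbb Ed^2\le C\mu^2$, the claim follows. ∎

## Appendix D. Proof of Theorem 4

Condition on the rates. Fix a quartet with split $12|34$ in $S$ and a rival split $13|24$. At one site the score difference is
$$\xi=\lambda_{12|34}-\lambda_{13|24}=\tfrac14\alpha_1\alpha_2\alpha_3\alpha_4(\gamma_1-\gamma_4)(\gamma_2-\gamma_3)\in\{-1,0,1\}.$$
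The vote $V$ of a locus is the sign of the sum of $\xi$ over its sites. By a union bound, it suffices to show that $\mathbb P(\sum_iV_i\le0)\le\epsilon/n^4$.

*The law of $\xi$.* Expanding,
$$4\xi=\beta_1\beta_2\alpha_3\alpha_4+\alpha_1\alpha_2\beta_3\beta_4-\beta_1\alpha_2\beta_3\alpha_4-\alpha_1\beta_2\alpha_3\beta_4,\qquad 4\xi^2=(1-\gamma_1\gamma_4)(1-\gamma_2\gamma_3).$$
Let $\sigma$ be $1$, $-1$ or $0$ according as the gene quartet has split $12|34$, $13|24$ or $14|23$. By (6),
$$a:=\mathbb E[\xi\mid G]=\tfrac\sigma2\,e^{-4p/3}\big(1-e^{-4x/3}\big),$$
$$q:=\mathbb P(\xi\ne0\mid G)=\tfrac14\big(1-e^{-4\delta_{14}/3}-e^{-4\delta_{23}/3}+e^{-4p/3}\big).$$
These two numbers determine the law of $\xi$. Also $\xi=0$ when three states agree, so $q\le x+p^2$.

*A symmetry.* The scores are invariant under double transpositions of the leaves. We may therefore assume that the rooted species quartet is $((1,2),(3,4))$ or $(((1,2),3),4)$. Let $v$ be the most recent common ancestor of $2$ and $3$ in $S$. Let $E$ be the event that two of the four lineages merge below $v$. Then $\mathbb P(E)\ge1-e^{-f}\ge f/2$.

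On $E^c$, the lineages of $2$ and $3$ reach $v$ unmerged. Exchanging their histories above $v$ preserves the law of the gene tree. It preserves $p$, $x$, $\delta_{14}$ and $\delta_{23}$, and it changes the sign of $\sigma$. It therefore replaces the law of $\xi$ by that of $-\xi$, and
$$\mathbb E[V;E^c]=0.$$

*The mean vote.* We use the following estimate, proved in Section D.1.

**Claim 4.** *If $a\ge0$, then $\mathbb E[V\mid G]\ge c\min\{1,\,ka/\sqrt{1+kq}\}$.*

On $E$ we have $\sigma=1$, so the claim applies. Let $W$ be the length of the part of the central edge that lies below $v$. It is determined by the history below $v$, and it vanishes on $E^c$.

Condition on a history below $v$ for which $E$ holds. At most three lineages remain. With probability at least $e^{-3}-3e^{-5}>0$, no merger occurs in the first time unit above $v$, and all lineages have merged within five time units above the root of the species quartet. In that case $x\ge W+\mu$ and $p+x\le4t+20\mu_U\le24t$. Since $t\le1$, this gives $a\ge cx$ and $q\le x+Ct^2$. Define the nondecreasing function
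$$\phi(x)=\min\Big\{1,\ \frac{kx}{\sqrt{1+kx+kt^2}}\Big\}.$$
We have shown that
$$\mathbb EV\ \ge\ c\,\mathbb E[\phi(W+\mu);E]\ \ge\ cf\phi(\mu). \tag{14}$$

*Concentration.* If $k(\mu+t^2)\ge1$, then $\phi(\mu)^2\ge\frac12\min\{1,k\mu^2/(\mu+t^2)\}$. Hoeffding's inequality and (14) give the result.

Now suppose $k(\mu+t^2)<1$. Then $\phi(x)\ge\frac12\min\{1,kx\}$, so (14) gives
$$\mathbb EV\ge cfk\mu,\qquad \mathbb E\min\{1,kW\}\le C\,\mathbb EV.$$
The central edge lies on the path between two of the leaves $1,2,3$, whose lineages all pass through $v$. Hence $\mathbb E(x-W)\le6\mu_U$. Also $\mathbb Ep^2\le Ct^2$ by (4). Therefore
$$\mathbb EV^2\le\mathbb E\min\{1,kq\}\le C\,\mathbb EV+Ck(\mu_U+t^2).$$
Put $M=\sum_i\mathbb EV_i\ge cmfk\mu$. Bernstein's inequality gives
$$\mathbb P\Big(\sum_iV_i\le0\Big)\le\exp\Big(-\frac{cM^2}{M+mk(\mu_U+t^2)}\Big)\le\exp\Big(-\frac{c\,mf^2k\mu^2}{\mu_U+t^2}\Big).$$
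This is at most $\epsilon/n^4$ under the hypothesis. ∎

### D.1 Proof of Claim 4

We may assume $q>0$. The number $J$ of nonzero terms is $\mathrm{Bin}(k,q)$. Given $J$, these terms are independent signs with mean $b=a/q$.

For $J=2r+1$, the expected sign of their sum vanishes at $b=0$ and has derivative $J\binom{2r}r4^{-r}(1-b^2)^r$ in $b$. For $J=2r+2$ the expected sign is the same as for $2r+1$. So for $J\ge1$ it is at least $c\min\{1,b\sqrt J\}$.

If $kq\ge1$, the Paley–Zygmund inequality gives $\mathbb P(J\ge kq/2)\ge1/8$, and we obtain $c\min\{1,a\sqrt{k/q}\}$. If $kq<1$, then $\mathbb P(J\ge1)\ge kq/2$, and we obtain $cka$. ∎

## Appendix E. Proof of Theorem 5

The upper bound follows from Theorem 4, since $\mu_U+t^2\le\rho\mu^2k_1$. For $k\le k_1$ the lower bound follows from Theorem 3. It remains to prove $m^*_{\rm var}\ge c\Lambda/f^2$ for all $k$.

*The trees and rates.* Use the construction of Appendix C with $h=1$, and with the leaves of each gadget at coalescent distance $1$ below its stem. Let $g(y)=4\min\{y-1,2-y\}$ on $[1,2]$, and $g=0$ elsewhere. For each gadget and locus, draw $r,U_1,U_2,U_3$ independently with density $g$.

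Give the stem the rate $\mu r$ and the short branch the rate $\mu$. Choose the terminal rates so that leaf $j$ is at mutation distance $\mu U_j$ from the bottom of the stem. All other rates equal $\mu$. Every rate lies in $[\mu,3\mu]$ and all leaf distances are at most $10\mu$, so (3) holds.

The proof of Claim 1 applies unchanged. As before, write $R_\pm=e^{-f}R_0+(1-e^{-f})R'_\pm$, according to whether a coalescence occurs in the short branch. We will show that
$$H^2(R_\pm,R_0)\le Cf^2. \tag{15}$$
Then $\int\sqrt{dR_+dR_-}\ge\max\{e^{-f},1-Cf^2\}\ge e^{-C'f^2}$ for an absolute constant $C'$, and Claim 1 finishes the proof. By symmetry we consider only type $+$.

*Densities.* Measure lengths in units of $\mu$. A forest in which $1$ and $2$ merge first is described by distances from the top of the stem: $T_j=U_j+r$ to leaf $j$, $z$ to the first merger, and $z'$ to the second. Set $z'=0$ if there is no second merger in the stem. For $z'$ we use Lebesgue measure plus an atom at $0$ as reference measure. Put
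$$F(T,r)=g(r)\prod_{j=1}^3g(T_j-r).$$
Given $r$, the stem has length $r\in[1,2]$, and pairs merge at rate $1/r$ per unit length. So the density of $R_0$ at a point with $0\le z'<z$ is at least
$$c\int_z^2F(T,r)\,dr.$$
Under $R'_+$, given that the first merger occurs at time $-w$, the pair $(T,z)$ has density $F(T,z-w)$. With $r=z-w$, the conditional law of $z'$ has density $r^{-1}e^{-(r-z')/r}$ on $(0,r)$ and an atom of mass $e^{-1}$ at $0$.

Let $R''$ be this law with $w=0$. The function $F$ is Lipschitz with bounded support, and the conditional law of $z'$ changes by $O(w)$ in $L^1$ when $r$ changes by $w$. Hence $\|R'_+-R''\|_1\le Cf$.

*The likelihood ratio.* Under $R''$ we have $z=r$. Let $\zeta$ be the least distance from any of $r,U_1,U_2,U_3$ to $\{1,2\}$. On $[z,z+\zeta/2]$, each of the four factors of $F(T,\cdot)$ is at least half its value at $z$. Thus $dR''/dR_0\le C/\zeta$. Since $g$ vanishes linearly at its endpoints, $\mathbb E[1/\zeta]\le16$. It follows that $\chi^2(R''\|R_0)\le C$.

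Finally, apply the triangle inequality for $H$ through the mixture $e^{-f}R_0+(1-e^{-f})R''$. This gives
$$H^2(R_+,R_0)\le2f\,\|R'_+-R''\|_1+2f^2\chi^2(R''\|R_0)\le Cf^2,$$
which is (15). ∎
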